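# The Power of Correlated Noise on I.I.D. Data: A Local Simulation of XOR and Other Additive Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many differentially private mechanisms sum an encoding of each record and add noise drawn independently of the data. The XOR mechanism does this with correlated bit flips, and matrix mechanisms do it with correlated real noise. We characterize, up to polynomial factors, what all such mechanisms can achieve on i.i.d. data.

Consider $n$ i.i.d. records from a finite universe $\mathcal X$. Every $(\epsilon,\delta)$-private mechanism of this form, over any abelian group and with any noise distribution, can be simulated within total variation $\beta+2n\delta$ by non-interactive randomized response on $O((n(e^\epsilon-1)/\beta)^4\log|\mathcal X|)$ records. Our simulator learns a surrogate data distribution, and for simulators of this kind the factor $n^4\log|\mathcal X|$ is necessary in the worst case. If the noise may depend on the data, the overhead can be exponential. As a consequence, for constant $\epsilon$ and $\delta\le1/(100n)$, no choice of data-independent noise allows halfspaces over $\{0,1\}^d$ to be learned from fewer than $2^{\Omega(d)}$ records.

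We also measure the gain from correlating bit flips under entry-level privacy. It is at most a constant factor for estimating dense independent entries under pure privacy with small $\epsilon$. The same holds for the degree threshold of community recovery in the two-block model under pure privacy with $\epsilon\le1$. For unbiased linear queries on sparse data the gain can be polynomial, and we determine it for constant $\epsilon$ and small $\delta$, up to a factor $\log(1/\delta)$.

## 1 INTRODUCTION

The most common way to release data with differential privacy is to add noise, and much effort has gone into choosing its correlations [6, 14, 19]. Ji et al. [16] brought this idea to binary matrices. Their XOR mechanism flips the entries of a query result according to a matrix-valued Bernoulli distribution. The aim is to preserve enough structure for later analyses, such as training a classifier or detecting communities.

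This raises a question that is not tied to one noise family: *what can be learned from the release when the noise is chosen as well as possible?* Existing characterizations concern linear queries over the reals [12, 14, 21]. They say little about noise in other groups or about arbitrary downstream tasks.

There are two difficulties. First, the noise can couple all records in any way. It can, for example, reveal the parity of the whole dataset, which independent flips hide. Second, the analyst can apply any computation to the release, so bounding the size of the noise is not enough.

We address both through one observation. Because the noise ignores the data and addition commutes, the other records act as post-processing of the noisy encoding of any one record. The release therefore depends on the data distribution only through a fixed family of bounded queries. These queries can all be posed in advance to users who randomize their own answers.

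The contributions are as follows.

- We prove that on i.i.d. data, every private additive mechanism can be simulated by one-bit, non-interactive randomized response (Theorem 1). For constant $\epsilon$ and $\delta\le1/(100n)$, such mechanisms are polynomially equivalent to non-interactive local privacy.
- We show that the factor $n^4\log|\mathcal X|$ is optimal for simulators that learn a surrogate distribution. We also show that data-dependent noise can make the overhead exponential for every simulator (Theorem 2).
- For bit flips, we prove that randomized response is optimal up to constants in every dense model with independent entries, under pure privacy with small $\epsilon$ (Theorem 3). For unbiased linear queries on sparse data, we find the optimal error up to a logarithm, for constant $\epsilon$ and small $\delta$ (Theorem 4).
- We derive exponential sample lower bounds for distribution-free classification (Corollary 2). They also hold for robustly private one-round shuffling and secure aggregation.
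- We prove that under pure edge privacy with constant $\epsilon$, no additive mechanism recovers the communities of a two-block model at average degree $o(\sqrt n)$ (Theorem 5).

The simulation is statistical: the analyst's running time is polynomial in $|\mathcal X|$, not in the record length. It applies to queries that are sums of per-record encodings, which include both applications in [16].

Section 2 reviews related work and Section 3 fixes the model. Section 4 presents the simulation, and Section 5 studies bit flips. Sections 6 and 7 treat classification and social networks. Section 8 concludes, and the appendices contain the remaining proofs.

## 2 RELATED WORK

**Mechanisms with Correlated Noise.** The matrix [19], $K$-norm [14] and MVG [6] mechanisms add correlated real noise, as does the scheme of Pathegama et al. [23]. The XOR mechanism [16] and the sketches of Pagh and Stausholm [22] add noise modulo two. Chakrabarti et al. [5] examine Markov flip noise under a Bayesian privacy notion and find no gain within that family. Our lower bounds cover all noise distributions. They do not use the sufficient condition for privacy proposed in [16].

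**Local Privacy.** Kasiviswanathan et al. [18] show that non-interactive local protocols are polynomially equivalent to non-adaptive statistical queries. Bassily and Smith [3] reduce local messages to one bit. Edmonds et al. [12] characterize both local protocols and data-independent real noise for *linear queries* through factorization norms. Theorem 1 differs in that it reproduces the whole output distribution, in any abelian group.

**Lower Bounds Beyond the Local Model.** The closest work is by Cheu and Ullman [8], building on Balcer et al. [2]. They use hybrid arguments to prove lower bounds for pan-private algorithms and robust shuffle protocols. Pan-private algorithms can ask adaptive statistical queries, so those bounds do not reach problems that adaptivity solves, such as learning halfspaces. Our simulation removes adaptivity and therefore transfers the lower bounds of Daniely and Feldman [9]. We borrow the use of dummy users from [2, 8].

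**Other Ingredients.** The estimator in Algorithm 1 is convex aggregation [17]. Appendix B adapts local lower bounds from [1, 10] and the masked parity problem of [18]. Appendix C uses the correlation-shift idea of Hadar et al. [13] and a local entropy argument in the style of Birgé [4]. The two lower bounds in Appendix D follow ideas from [12, 21] and [20], respectively.

## 3 PRELIMINARIES

For a bit $u$ we write $\chi(u)=(-1)^u$, applied entrywise to vectors. The *bias* of a random bit $u$ is $\mathbb E\chi(u)$. For a function $q$ and a distribution $P$, we write $q(P)=\mathbb E_{x\sim P}\,q(x)$. The letter $C$ denotes absolute constants.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $P$ | finite record universe with $\lvert\mathcal X\rvert\ge2$; distribution on it |
| $B$, $\omega$ | noise; published data-independent information |
| $\Phi_i$ | encoding of record $i$ |
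| $M(P^n)$ | output law of $M$ on $n$ i.i.d. records from $P$ |
| TV, KL, $I$ | total variation, relative entropy, mutual information |

### 3.1 Differential Privacy

**Definition 1** [11]. Two distributions are *$(\epsilon,\delta)$-indistinguishable* if $\mu(E)\le e^\epsilon\nu(E)+\delta$ for all events $E$, and likewise with $\mu,\nu$ exchanged. A mechanism is *$(\epsilon,\delta)$-private* if changing one record yields indistinguishable outputs. Privacy is *pure* if $\delta=0$.

**Definition 2.** In a *non-interactive $\epsilon_0$-local protocol*, each user holds one record and sends one message. Given the public coins, the messages are generated independently, each by a pure $\epsilon_0$-private randomizer. *Randomized response* with budget $\epsilon_0$ flips a bit with probability $1/(1+e^{\epsilon_0})$.

**Definition 3** (Additive mechanism). Let $G$ be a standard Borel abelian group, and let $(\omega,B)$, with $B\in G$, be drawn independently of the data. An *additive mechanism* outputs

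$$M(x_1,\dots,x_n)=\Big(\omega,\;B+\sum_{i=1}^n\Phi_i(x_i)\Big).$$

The encodings $\Phi_i$ may be randomized and may depend on $\omega$. Given $\omega$, the variables $B,\Phi_1,\dots,\Phi_n$ are independent. We call $M$ *$(\epsilon,\delta)$-private* if each map

$$R_i(x)=(\omega,\;B+\Phi_i(x))$$

is $(\epsilon,\delta)$-private.

For encodings that are deterministic given $\omega$, this is ordinary differential privacy of $M$, since adding the other encodings is a bijection. For randomized encodings, it says that privacy does not rely on the other users' coins.

A *bit-flip mechanism* is the special case that maps $x\in\{0,1\}^N$ to $(\omega,x\oplus B)$, with each entry a record. Without $\omega$, it is the XOR mechanism [16] for the identity query.

**Definition 4** [2]. An *aggregation protocol* outputs $(\omega,\sum_i\Phi_i(x_i))$, so all noise comes from the users and may depend on their records. It is *robustly $(\epsilon,\delta)$-private* if, for every set of at least $n/2$ users, the pair consisting of $\omega$ and the sum of their messages is $(\epsilon,\delta)$-private.

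Shuffling is the case in which $G$ is a group of message counts.

### 3.2 Background on Statistics

We use data processing, the chain rule, the inequalities of Pinsker and Hoeffding, and $\mathrm{KL}\le\chi^2$. We also use Fano's inequality in the following form. Suppose that each fixed answer is correct with prior probability at most $\pi$. If an answer computed from $Y$ is correct with probability $\rho$, then $I(\theta;Y)\ge\rho\ln(1/\pi)-\ln2$.

**Lemma 1.** *If $\mu,\nu$ are $(\epsilon,\delta)$-indistinguishable, then $\mu=(1+h)\nu+\rho$, where $|h|\le e^\epsilon-1$ and $\rho$ is a signed measure with $|\rho|\le\mu+\nu$ and total mass $\|\rho\|_1\le2\delta$.*

*Proof.* Let $1+h$ be the density of the absolutely continuous part of $\mu$ with respect to $\nu$, clipped to $[e^{-\epsilon},e^\epsilon]$. Then $\rho=(\mu-e^\epsilon\nu)_+-(e^{-\epsilon}\nu-\mu)_+$. Each part has mass at most $\delta$. □

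## 4 THE LOCAL SIMULATION

Fix a private additive mechanism $M$ with $\epsilon>0$, and fix any record $x_0$. Let $\nu_i$ be the law of $R_i(x_0)$. Apply Lemma 1 to write the law of $R_i(x)$ as $(1+h_{i,x})\nu_i+\rho_{i,x}$. Define a random query $q:\mathcal X\to[-1,1]$ by

$$i\sim\mathrm{Unif}[n],\qquad y\sim\nu_i,\qquad q(x)=\frac{h_{i,x}(y)}{e^\epsilon-1}. \tag{1}$$

The law of $q$ depends on the mechanism alone.

**Algorithm 1: Local simulation of $M$**

*Input:* $m$ users with records $x_1,\dots,x_m$, and a local budget $\epsilon_0$. Put $\kappa=\tanh(\epsilon_0/2)$.

1. Publicly draw independent queries $q_1,\dots,q_m$ from (1), and independent thresholds $t_1,\dots,t_m$ uniform in $[-1,1]$.
2. User $j$ applies randomized response with budget $\epsilon_0$ to the sign of $q_j(x_j)-t_j$, and sends the result $r_j\in\{\pm1\}$.
3. The analyst finds a distribution $\hat P$ on $\mathcal X$ minimizing
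$$L_m(Q)=\frac1m\sum_{j=1}^m\Big(q_j(Q)^2-\frac2\kappa\,r_j\,q_j(Q)\Big).$$
4. The analyst runs $M$ on $n$ fresh samples from $\hat P$.

Step 2 is itself an XOR mechanism, with *independent* noise.

### 4.1 Simulation Guarantee

**Theorem 1.** *Let $M$ be an $(\epsilon,\delta)$-private additive mechanism on $n$ records, and let $\beta>0$. Suppose that*

$$m\ge\frac5{\kappa^2}\Big(\frac{n(e^\epsilon-1)}\beta\Big)^4\ln(2|\mathcal X|^2).$$

*Then Algorithm 1 is a non-interactive $\epsilon_0$-local protocol. For every $P$, on $m$ i.i.d. records from $P$,*

$$\mathbb E\,\mathrm{TV}\big(M(\hat P^n),M(P^n)\big)\le\beta+2n\delta .$$

*In particular, the output of Step 4 is within total variation $\beta+2n\delta$ of $M(P^n)$.*

*Proof.* The proof is in Appendix A. It has two steps.

1. Replacing the records one at a time bounds $\mathrm{TV}(M(P^n),M(Q^n))$ by the root mean square of $q(P)-q(Q)$, simultaneously for all $P$ and $Q$.
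2. Least squares makes this quantity small for $Q=\hat P$. □

**Corollary 1.** *Fix $\epsilon$, and let $\delta\le1/(100n)$. A task on i.i.d. records that an $(\epsilon,\delta)$-private additive mechanism solves with $n$ records is solved by a non-interactive $1$-local protocol with $O(n^4\log|\mathcal X|)$ records. The success probability drops by at most $0.07$. Conversely, every non-interactive local protocol is an additive mechanism.*

*Proof.* Take $\beta=0.05$ in Theorem 1. For the converse, take $B=0$ and place each user's message in its own coordinate of a product group. □

**Remark 1.** By [18], additive mechanisms are therefore polynomially equivalent to non-adaptive statistical queries. Every superpolynomial sample lower bound for non-interactive local protocols on i.i.d. records of polynomial length carries over to them, under the conditions of Corollary 1.

### 4.2 Optimality of the Simulation

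**Theorem 2.**

*(a) For all large $n$ and $|\mathcal X|\ge n^4$, there is a pure $1$-private additive mechanism $M$ with the following property. Any non-interactive $1$-local protocol that outputs $\hat P$ with $\mathbb E\,\mathrm{TV}(M(\hat P^n),M(P^n))\le1/10$ for all $P$ needs $\Omega(n^4\log|\mathcal X|)$ users.*

*(b) For all large $d$, there is a robustly $(2,0)$-private XOR aggregation protocol with $n=5(d+1)$ users and $|\mathcal X|=3\cdot2^d$ that has the following property. Any non-interactive $1$-local protocol that simulates its output within total variation $1/100$ for all $P$ needs $\Omega(2^d)$ users.*

*Proof.* See Appendix B. □

**Remark 2.** Part (b) shows that Theorem 1 needs the noise to be independent of the data. The protocol there uses messages of $2^d$ bits.

Part (a) concerns simulators that output a surrogate distribution. Arbitrary simulators need $\Omega(n^2)$ users for small constant error. Indeed, the noisy parity of $n$ bits distinguishes Bernoulli$(1/n)$ from Bernoulli$(0)$ with constant advantage, whereas each local message carries $O(1/n^2)$ divergence [10].

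## 5 THE GAIN FROM CORRELATED BIT FLIPS

Theorem 1 leaves room for polynomial gains. For bit-flip mechanisms, we now show that such gains depend on sparsity.

### 5.1 Dense Data

Let the entries of $x$ be independent, with $x_i\sim\mathrm{Bernoulli}(p_i)$ and $p$ in a known set $\Theta$. This set can encode any structure, such as low rank, blocks or smoothness, and the noise may be tailored to it.

**Theorem 3.** *Let $0<c<1/2$, $\Theta\subseteq[c,1-c]^N$, $0<\epsilon\le c/40$ and $r>0$. Suppose that some pure $\epsilon$-private bit-flip mechanism admits an estimator with $\Pr[\|\hat p-p\|_2\le r]\ge0.9$ for all $p\in\Theta$. Then independent randomized response with budget at most $44\epsilon/c$ admits an estimator with $\Pr[\|\hat p-p\|_2\le10r]\ge0.9$ for all $p\in\Theta$.*

*Proof.* We show that no private noise separates two models by more divergence than randomized response does, up to a constant. We then compare the local entropy of $\Theta$ with that divergence. See Appendix C. □

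### 5.2 Sparse Data

Let $W\in\mathbb R^{k\times N}$ be a workload with columns $W_i$. Define

$$\gamma(W)=\min\{\|L\|_F:\ W=LA,\ \text{each column of }A\text{ has norm at most }1\}.$$

Let $\tau_s(W)$ be the sum of the $s$ largest values of $\|W_i\|_2^2$.

Let $\mathcal E(W,s)$ be the least worst-case mean squared error for estimating $Wx$ on inputs with at most $s$ ones. The infimum is over all $(\epsilon,\delta)$-private bit-flip mechanisms and all estimators that are unbiased on these inputs.

**Theorem 4.** *For $0<\epsilon\le1$, $0<\delta\le1/(8N)$ and $1\le s\le N$,*

$$\frac{\gamma(W)^2+\tau_s(W)}C\;\le\;\mathcal E(W,s)\;\le\;C\Big(\frac{\gamma(W)^2\ln(1/\delta)}{\epsilon^4}+\frac{\tau_s(W)}{\epsilon^2}\Big).$$

*The lower bound $\tau_s(W)/C$ also holds for biased estimators.*

*Proof.* For the upper bound, we run the matrix mechanism *on the noise* and publish the result as $\omega$. The analyst can then cancel the flips that fell on zero entries. See Appendix D. □

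**Remark 3.** For constant $\epsilon$, debiased randomized response has error of order $\|W\|_F^2=\tau_N(W)$ on every input. Correlation replaces this by the error of the matrix mechanism plus a term that only the ones contribute. When $s=N$, there is no gain.

## 6 CASE STUDY I: BINARY DATA CLASSIFICATION

The first application in [16] releases a noisy training matrix and fits a linear classifier to it. Here a record is a labeled example in $\{0,1\}^d\times\{0,1\}$. The central model learns halfspaces from $O(d^2)$ records at constant accuracy and privacy, by the generic learner of [18].

We use the following result of Daniely and Feldman [9]. A non-interactive $1$-local protocol that learns halfspaces over $\{0,1\}^d$ under every distribution, with error below $1/2$ and success probability $3/4$, needs $2^{\Omega(d)}$ examples. For decision lists it needs $2^{\Omega(d^{1/3})}$ examples.

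**Corollary 2.** *Let $\delta\le1/(100n)$. Consider an $(\epsilon,\delta)$-private additive mechanism, or a robustly $(\epsilon,\delta)$-private aggregation protocol, followed by any post-processing. Suppose that from $n$ examples it learns halfspaces over $\{0,1\}^d$ under every distribution, with error at most $1/10$ and success probability $9/10$. Then $ne^\epsilon\ge2^{\Omega(d)}$. For decision lists, $ne^\epsilon\ge2^{\Omega(d^{1/3})}$.*

*Proof.* For an additive mechanism, Theorem 1 with $\beta=0.05$ gives a local learner with $O(n^4e^{4\epsilon}d)$ examples and success probability $0.83$. The claim follows from [9].

For an aggregation protocol, let $P$ be a labeled distribution in dimension $d-1$, embedded with last coordinate zero. Let $x_0$ be the unit vector $e_d$ with label $1$. The mixture $P'=\frac14P+\frac34\delta_{x_0}$ is still labeled by a member of the class. Error $1/10$ on $P'$ implies error at most $2/5$ on $P$.

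To run the protocol on $P'$, put each user in a dummy set $T$ with probability $3/4$. Users in $T$ hold $x_0$, and the others hold samples from $P$. Except with probability $e^{-n/8}$, we have $|T|\ge n/2$. Given such a $T$, the protocol is an additive mechanism on the other users, with $B=\sum_{i\in T}\Phi_i(x_0)$. It is private by robustness applied to each set $T\cup\{i\}$.

Theorem 1 now gives a local learner with success probability $0.83-e^{-n/8}$. This exceeds $3/4$ for large $d$, because the VC bound gives $n=\Omega(d)$. Apply [9] again. □

The bound holds for every encoding of the examples, including arbitrary feature maps and sketches, and for every learning algorithm applied afterwards.

## 7 CASE STUDY II: SOCIAL NETWORK ANALYSIS

The second application in [16] releases an adjacency matrix under edge privacy. Each pair among the $n$ vertices is now one record.

**Degrees.** Let $W$ be the vertex–edge incidence matrix. Then $\gamma(W)^2\le2n$ and $\tau_s(W)=2s$. For constant $\epsilon$, Theorem 4 gives total squared degree error $O(s+n\ln(1/\delta))$ on graphs with $s$ edges. Debiased randomized response has error $\Theta(n^2)$, so correlation helps substantially.

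**Community Detection.** Draw labels $z\in\{\pm1\}^n$ uniformly. Join $u$ and $v$ independently with probability $(d/n)(1+\lambda z_uz_v)$, where $d\le n/2$ and $0<\lambda\le1$.

**Theorem 5.** *For every pure $\epsilon$-private additive mechanism on the edges, and every estimator $\hat z\in\{\pm1\}^n$ computed from its output,*

$$\mathbb E\Big(\frac{\langle\hat z,z\rangle}n\Big)^2\le\frac1n+\frac{\sqrt2\,(e^\epsilon-1)\lambda d}{\sqrt n}.$$

*Proof.* See Appendix E. □

**Remark 4.** For $\epsilon\le1$, the resulting threshold $\epsilon\lambda d\asymp\sqrt n$ is attained by independent flips, as in the spectral method of [15]. After debiasing and centering, the release is $(\lambda d/n)zz^T$ plus noise of operator norm $O(\sqrt n/\epsilon)$. Its top eigenvector therefore correlates with $z$ once $\epsilon\lambda d\ge C\sqrt n$. Unrestricted central mechanisms, in contrast, can succeed at bounded degree [7].

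## 8 CONCLUSIONS

On i.i.d. data, with constant $\epsilon$ and small $\delta$, adding data-independent noise to a sum of encodings has the same power as non-interactive local privacy, up to polynomial factors. Correlated bit flips can give large gains for linear queries on sparse data. They do not make distribution-free classification or sparse community recovery feasible. Those tasks require interaction, a nonlinear query, or noise that depends on the data. It remains open whether simulators that do not learn a surrogate distribution can reduce the exponent of $n$ from four to two.

## A PROOF OF THEOREM 1

Locality is immediate from Step 2. Put $a=e^\epsilon-1$ and

$$\|P-Q\|^2=\mathbb E_q\,(q(P)-q(Q))^2 .$$

**Step 1: comparing output laws.** Let $H_i$ be the output law of $M$ when the first $i$ records are drawn from $Q$ and the others from $P$, all independently. Write $R_i(P)$ for the law of $R_i(x)$ with $x\sim P$.

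The laws $H_{i-1}$ and $H_i$ arise from $R_i(P)$ and $R_i(Q)$ through the same randomized map. This map reads $\omega$, draws the other records and their encodings, and adds them. Hence

$$\mathrm{TV}(M(P^n),M(Q^n))\le\sum_{i=1}^n\mathrm{TV}(R_i(P),R_i(Q)).$$

Let $h_{i,P}=\mathbb E_{x\sim P}\,h_{i,x}$. By Lemma 1, the $i$-th term is at most $\frac12\int|h_{i,P}-h_{i,Q}|\,d\nu_i+2\delta$. Summing, and using (1) and Cauchy–Schwarz, gives

$$\mathrm{TV}(M(P^n),M(Q^n))\le\frac{na}2\,\|P-Q\|+2n\delta\qquad\text{for all }P,Q. \tag{2}$$

**Step 2: estimation.** We have $\mathbb E[r_j\mid q_j]=\kappa\,q_j(P)$. Therefore

$$L(Q):=\mathbb EL_m(Q)=\|Q-P\|^2-\mathbb E_q\,q(P)^2 .$$

Moreover, $L_m(Q)=\sum_{x,x'}Q(x)Q(x')A_{x,x'}$, where

$$A_{x,x'}=\frac1m\sum_{j=1}^m\Big(q_j(x)q_j(x')-\frac2\kappa\,r_jq_j(x)\Big).$$

Each $A_{x,x'}$ is an average of $m$ independent terms of absolute value at most $3/\kappa$. Hoeffding's maximal inequality gives

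$$\mathbb E\sup_Q|L_m(Q)-L(Q)|\le\mathbb E\max_{x,x'}|A_{x,x'}-\mathbb EA_{x,x'}|\le\frac3\kappa\sqrt{\frac{2\ln(2|\mathcal X|^2)}m}.$$

Since $L_m(\hat P)\le L_m(P)$,

$$\mathbb E\|\hat P-P\|^2=\mathbb E[L(\hat P)-L(P)]\le\frac6\kappa\sqrt{\frac{2\ln(2|\mathcal X|^2)}m}\le\Big(\frac{2\beta}{na}\Big)^2 .$$

Substitute $Q=\hat P$ in (2) and take expectations. The statement about Step 4 follows from convexity of total variation. □

## B PROOF OF THEOREM 2

In both parts we condition on the public coins of the local protocol. Let $m$ be its number of users.

**Part (a).** Let $M$ release the histogram with independent Laplace noise of scale $2$ in each cell. Put $k=\lfloor n^2/14400\rfloor$, so that $k\ge n$ for large $n$.

Choose $k$ disjoint blocks in $\mathcal X$, each of size $D=\lfloor|\mathcal X|/k\rfloor\ge|\mathcal X|^{1/2}$. Let $S$ contain one independent uniform element from each block, and let $P$ be uniform on $S$.

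*An accurate surrogate finds most of $S$.* Suppose that $\mathrm{TV}(M(Q^n),M(P^n))\le1/2$. For a set $U$ with $|U|\le k$, the noisy count of $U$ has mean $nP(U)$ or $nQ(U)$, and variance at most $n+8k\le9k$. Thresholding at the midpoint and applying Chebyshev's inequality gives

$$|P(U)-Q(U)|^2\le144k/n^2\le1/100 .$$

Let $U^*$ consist of the $k$ heaviest elements of $Q$. Then $Q(U^*)\ge Q(S)\ge0.9$, and so $P(U^*)\ge0.8$. By Markov's inequality, the protocol therefore finds, with probability at least $4/5$, a set of size $k$ containing at least $0.8k$ elements of $S$.

A fixed set of size $k$ does so with probability at most $2^kD^{-0.8k}$. By Fano's inequality, the messages carry $\Omega(k\log D)$ information about $S$.

*Each message carries little information.* Fix a user's randomizer, with density $r_x(y)$ on record $x$. Let $\bar r$ be the average of these densities over the union of the blocks. Given $S$, the message has density $\frac1k\sum_{x\in S}r_x(y)$.

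As $S$ varies, this is an average of $k$ independent terms, each within a factor $e$ of $\bar r(y)$. Its mean is $\bar r(y)$, and its variance is at most $(e-1)^2\bar r(y)^2/k$. The information in one message is at most the expected $\chi^2$ divergence from $\bar r$, and hence at most $(e-1)^2/k$.

The messages are independent given $S$. Thus $m=\Omega(k^2\log D)=\Omega(n^4\log|\mathcal X|)$.

**Part (b).** A record is either a *pointer* $s\in\mathbb F_2^d$ or an *example* $(u,y)\in\mathbb F_2^d\times\mathbb F_2$. A message has independent bits indexed by $j\in\mathbb F_2^d$:

- For a pointer $s$, bit $s$ is Bernoulli$(1/n)$, and all other bits are uniform.
- For an example $(u,y)$, bit $j$ is $\langle j,u\rangle\oplus y$, flipped with probability $1/4$.

For fixed records, the XOR of any set of messages has independent bits, and biases multiply.

*Privacy.* Take at least $n/2$ users and change one record. At least $n/2-1\ge2n/5$ other users remain. They include $n/5=d+1$ pointers or $d+1$ examples.

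In the first case, all output bits but one are uniform under both datasets. The remaining bit has bias at most $(1-2/n)^{n/5}\le e^{-2/5}$ in absolute value. The likelihood ratio is at most $(1+e^{-2/5})/(1-e^{-2/5})<e^2$.

In the second case, all $2^d$ bits have absolute bias at most $2^{-d-1}$. The log-likelihood ratio is at most $2^d\cdot3\cdot2^{-d-1}<2$.

*Hardness of simulation.* Let $P_{s,b}$ give the pointer $s$ with probability $1-1/n$. Otherwise, let it give $(u,\langle s,u\rangle\oplus b)$ with $u$ uniform. Output bit $s$ has bias

$$\Big[\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)+\frac{(-1)^b}{2n}\Big]^n\longrightarrow e^{-3+(-1)^b/2}.$$

For large $d$, the output laws for $b=0$ and $b=1$ thus differ by at least $0.025$ in total variation. The simulator's messages must differ by at least $0.005$, for every $s$.

Fix a local randomizer. Let $r_x\in[e^{-1},e]$ be its density on record $x$ relative to its law on a fixed record. Its densities under $P_{s,0}$ and $P_{s,1}$ differ by

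$$\frac1n\,\mathbb E_u\big[(-1)^{\langle s,u\rangle}(r_{(u,0)}-r_{(u,1)})\big].$$

By Parseval's identity, the square of this difference averages to at most $e^22^{-d}$ over $s$. The $\chi^2$ divergence of one message therefore averages to at most $e^32^{-d}$. The KL divergence of all messages averages to at most $e^3m2^{-d}$. Pinsker's inequality forces $m=\Omega(2^d)$. □

## C PROOF OF THEOREM 3

Let $\mu_p$ be the output law under $p$.

**Lemma 2.** *For a pure $\epsilon$-private bit-flip mechanism with $\epsilon\le1$, and all $p,q\in[c,1-c]^N$,*

$$\mathrm{KL}(\mu_p\|\mu_q)\le\frac{3\epsilon^2}{2c^2}\|p-q\|_2^2 .$$

*Proof.* Condition on $\omega$, and put $Y=x\oplus B$. Pure privacy implies that the bias of $B_i$ given the other noise bits is at most $t=\tanh(\epsilon/2)$ in absolute value.

Let $\Delta=p-q$ and $J=\{i:|\Delta_i|>c\}$. Put each $i\notin J$ into a random set $T$, independently with probability $2c$. Generate the entries outside $J$ as follows.

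- If $i\in T$, then $x_i$ has mean $1/2$ under $q$, and mean $1/2+\Delta_i/(2c)$ under $p$.
- If $i\notin T$, then $x_i$ has mean $(q_i-c)/(1-2c)$ under both.

These choices give the correct marginals. Reveal $T$, and apply the chain rule to the coordinates outside $T\cup J$, then to those in $T$, then to those in $J$.

The first group has the same law under $p$ and $q$. For $i\in T$, the conditional law of $Y_i$ is uniform under $q$, and has absolute bias at most $t|\Delta_i|/c$ under $p$. Its contribution, averaged over $T$, is at most $2c\,t^2\Delta_i^2/c^2$.

For $i\in J$, both conditional biases lie in $[-t,t]$. The contribution is at most $4t^2/(1-t^2)\le6t^2\le6t^2\Delta_i^2/c^2$. Summing and using $t\le\epsilon/2$ proves the lemma. □

*Proof of Theorem 3.* Let $\mathcal N\subseteq\Theta$ be a maximal set with pairwise distances greater than $2r$. The assumed estimator identifies each point of $\mathcal N$ with probability $0.9$.

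Consider $K\ge2$ points of $\mathcal N$ whose pairwise divergences are at most $\eta$. Testing two of them gives $\eta\ge0.8\ln9$. Fano's inequality gives $0.9\ln K\le\eta+\ln2$. Together, these imply $\ln K\le2\eta$.

Fix $p\in\Theta$, and choose $q_0\in\mathcal N$ within $2r$ of $p$. List the other points $q_1,q_2,\dots$ by increasing distance $D_j$ from $q_0$. The points $q_0,\dots,q_j$ have diameter at most $2D_j$, so Lemma 2 gives

$$\ln(j+1)\le12\epsilon^2D_j^2/c^2. \tag{3}$$

Now use independent flips of bias $b=20\epsilon/c\le1/2$. Their budget is $2\operatorname{artanh}b\le44\epsilon/c$. The variables $Z_i=(1-\chi(Y_i)/b)/2$ are independent, have means $p_i$, and lie in intervals of length $1/b$. Output the point of $\mathcal N$ nearest to $Z$.

If $D_j\ge8r$ and $q_j$ is chosen, then

$$\langle Z-p,\,q_j-q_0\rangle\ge D_j^2/2-2rD_j\ge D_j^2/4 .$$

By Hoeffding's inequality and (3), this has probability at most $e^{-b^2D_j^2/8}\le(j+1)^{-4}$. These probabilities sum to less than $0.1$. In all other cases, the error is at most $10r$. □

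## D PROOF OF THEOREM 4

**Upper bound.** Take an optimal factorization $W=LA$. Let the bits of $B$ be independent with bias $b=\tanh(\epsilon/4)$. Publish $Y=x\oplus B$ and

$$\omega=A\chi(B)+Z,\qquad Z\sim N(0,\sigma^2I),\qquad\sigma=\frac4\epsilon\sqrt{2\ln(1.25/\delta)} .$$

The pair $(\omega,B)$ is independent of $x$, so this is a bit-flip mechanism.

The release $Y$ is pure $\epsilon/2$-private. Given $Y$, the release $\omega$ is the Gaussian mechanism for the query $x\mapsto A\chi(Y\oplus x)$, whose $\ell_2$ sensitivity is at most $2$. By the Gaussian mechanism and composition theorems [11], the pair is $(\epsilon,\delta)$-private.

Since $\chi(Y_i)=\chi(B_i)(1-2x_i)$,

$$\frac{L(\omega-A\chi(Y))}{2b}=\sum_{i:x_i=1}W_i\,\frac{\chi(B_i)}b+\frac{LZ}{2b}.$$

This estimator is unbiased for $Wx$. Its mean squared error is at most $\tau_s(W)/b^2+\sigma^2\gamma(W)^2/(4b^2)$, and $b\ge\epsilon/5$.

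**Lower bound by $\tau_s$.** Let $S$ index the $s$ longest columns. Draw $x$ uniformly on $S$, with zeros elsewhere. Then $Y_S$ is uniform and independent of $(\omega,B)$, and

$$Wx=\frac12\sum_{i\in S}W_i\big(1-\chi(Y_i)\chi(B_i)\big).$$

The analyst observes $(Y_S,B_{S^c},\omega)$. The error of any estimator is at least the expected trace of the posterior covariance of $Wx$. Averaging over $Y_S$ removes all cross terms, so this trace equals

$$\frac14\sum_{i\in S}\|W_i\|_2^2\;\mathbb E\operatorname{Var}\big(\chi(B_i)\mid B_{S^c},\omega\big).$$

Conditioning on all of $B_{-i}$ can only reduce the expected variance. Let $\eta$ be the least error probability in guessing $B_i$ from $(B_{-i},\omega)$. Then $\mathbb E\operatorname{Var}(\chi(B_i)\mid B_{-i},\omega)\ge2\eta$.

Flipping $B_i$ exchanges correct and incorrect guesses, so privacy gives $1-\eta\le e^\epsilon\eta+\delta$. The error is therefore at least $\tau_s(W)(1-\delta)/(2(1+e^\epsilon))$.

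**Lower bound by $\gamma$.** Let $g$ be an unbiased estimator with worst-case error $V$. Let $\mu_0$ and $\mu_i$ be the output laws on $0$ and $e_i$. By Lemma 1, $\mu_i=(1+h_i)\mu_0+\rho_i$. Since $\int g\,d\mu_0=0$,

$$W_i=\int g\,h_i\,d\mu_0+\int g\,d\rho_i .$$

Write this decomposition as $W=W'+W''$.

The matrix $W'$ factors through $L^2(\mu_0)$. The left factor has Hilbert–Schmidt norm at most $\sqrt V$, and each $h_i$ has norm at most $e^\epsilon-1$. Hence $\gamma(W')\le(e^\epsilon-1)\sqrt V$.

By Cauchy–Schwarz and $|\rho_i|\le\mu_0+\mu_i$, we have $\|W_i''\|_2^2\le2\delta(2V+\|W_i\|_2^2)$. Also $\|W_i\|_2\le\gamma(W)$. Using $2N\delta\le1/4$,

$$\gamma(W'')\le\|W''\|_F\le\tfrac12\big(\sqrt{2V}+\gamma(W)\big).$$

The functional $\gamma$ is subadditive, as one sees by stacking rescaled factorizations. Thus $\gamma(W)\le2e^\epsilon\sqrt V$. □

## E PROOF OF THEOREM 5

Fix a vertex $v$, and put $w_u=z_uz_v$ for $u\ne v$. Let $x_u$ indicate the edge $uv$. Define

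$$Y^*=\Big(\omega,\;B+\sum_{u\ne v}\Phi_{uv}(x_u)\Big),$$

and let $K_w$ be its law given $w$.

Given the labels $z_{-v}$, the edges not incident to $v$ are independent of $z_v$ and of $Y^*$. The full output is then a post-processing of $Y^*$. Even with $z_{-v}$ revealed, any guess of $z_v$ therefore has correlation at most

$$\mathbb E_w\,\mathrm{TV}(K_w,K_{-w})\le2\,\mathbb E_w\,\mathrm{TV}(K_w,\mathbb E_{w'}K_{w'})\le\sqrt{2I(w;Y^*)} .$$

The pairs $(w_u,x_u)$ are independent across $u$. The chain rule gives

$$I(w;Y^*)\le\sum_uI(w_u;Y^*\mid x_{-u}).$$

Fix $x_{-u}$, and let $\alpha_0,\alpha_1$ be the densities of $Y^*$ for $x_u=0,1$. Pure privacy gives $|\alpha_1-\alpha_0|\le(e^\epsilon-1)\min(\alpha_0,\alpha_1)$.

Given $w_u$, the density of $Y^*$ is $\bar\alpha+w_u(\lambda d/n)(\alpha_1-\alpha_0)$, where $\bar\alpha=(1-d/n)\alpha_0+(d/n)\alpha_1$. Bounding KL by $\chi^2$ yields

$$I(w_u;Y^*\mid x_{-u})\le\Big(\frac{\lambda d}n\Big)^2(e^\epsilon-1)^2 .$$

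Hence $I(w;Y^*)\le(e^\epsilon-1)^2\lambda^2d^2/n$.

For $u\ne v$, the product $\hat z_u\hat z_vz_u$ is a guess of $z_v$ based on the output and $z_{-v}$. It follows that

$$\mathbb E[\hat z_u\hat z_vz_uz_v]\le\frac{\sqrt2\,(e^\epsilon-1)\lambda d}{\sqrt n}.$$

Averaging over all ordered pairs $(u,v)$, with the diagonal contributing $1/n$, completes the proof. □
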